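\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbf P}
\newcommand{\I}{\mathbf 1}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\numax}{\nu^{\max}}
\newcommand{\Vb}{\overline V}
\newcommand{\Vd}{V^{\mathrm{det}}}
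\newcommand{\hY}{\widehat Y}
\newcommand{\hW}{\widehat W}
\newcommand{\hD}{\widehat D}
\newcommand{\hnu}{\widehat\nu}

\begin{document}

\title{The Cost of Hidden Liquidity in Optimal Liquidation:\\ A Phase Transition and Sharp Small-Tick Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a risk-neutral seller in the point process model of Colaneri, Eksi, Frey and Sz\"olgyenyi. The bid price moves by ticks of relative size $\theta$ with intensity of order $\theta^{-2}$. Permanent impact is linear, with a different coefficient in each state of an unobserved Markov chain, and temporary impact is a power $\nu^\vs$ of the selling rate. We determine the loss relative to a trader who observes the chain. Suppose that all transition rates are positive and that the informed trader does strictly better than the best deterministic schedule. If $\vs\ge1$, the loss stays bounded away from zero as $\theta\to0$. If $0<\vs<1$ and rates are capped at a large level $M\le\infty$, the loss has the exact order $\max(\theta,1/M)^{(1-\vs)/2}$. In the uncapped diffusion model with $\vs<1$ there is thus no loss at all, and no optimal strategy exists. For $\vs<1$, uncapped rates and almost every initial inventory, we identify the leading constant as $\theta\to0$ in terms of an ergodic change detection problem. For two regimes we evaluate the constant up to an explicit factor, and exactly if the illiquid regime is absorbing.
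\end{abstract}

\section{Introduction}

A trader who sells a large position does not know how strongly the price will react, and this sensitivity changes during the day. Her own orders are the natural instrument for measuring it. She must therefore decide how much to trade for revenue and how much to trade for information.

Colaneri, Eksi, Frey and Sz\"olgyenyi \cite{CEFS} introduced a model in which this question can be posed. Their bid price is a pure jump process whose compensator depends jointly on a hidden Markov chain and on the selling rate $\nu$. They characterize the value function as a viscosity solution, and they examine the gain from filtering numerically. Three features of their setup matter here. Prices move by ticks, a choice they motivate by the numerical behaviour of filters. Their leading example of temporary impact is $c\nu^\vs$ with $0<\vs<1$, in line with the estimate $\vs\approx0.6$ of Almgren et al.\ \cite{ATHL}. Finally, the selling rate is capped at the maximizer $\numax$ of the instantaneous revenue.

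We show that, when liquidity is hidden, these three features together determine the cost of partial information. The mechanism is simple. Selling at a high rate $\nu$ for a time $\nu^{-2}$ moves the price by about one standard deviation of its noise, and so gives a fixed amount of information about the impact coefficient. Such a burst costs about $\nu^{\vs-1}$. For $\vs<1$, faster bursts are cheaper. The improvement stops when $\nu$ reaches the cap $M$, or when it reaches $1/\theta$, where $\theta$ is the tick size, because the burst then lasts for only a few ticks. A unit of information therefore has the price
\[
\eps=\max(\theta,1/M)^{1-\vs}\quad\text{if }\vs<1,\qquad \eps=1\quad\text{if }\vs\ge1 .
\]
Checking the regime every $\Delta$ time units costs $\eps/\Delta$, and late detection costs $\Delta$. This suggests a loss of order $\sqrt\eps$.

Our first result, Theorem~\ref{thm:order}, confirms this uniformly in $\theta$ and $M\ge\max(1,\numax)$, including the diffusion model $\theta=0$. Let $\Vb$ and $V^{\theta,M}$ be the values under full and partial information. If the impact coefficients are distinct, all transition rates are positive, and $\Vb$ exceeds the value of deterministic schedules, then
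\[
C^{-1}\sqrt\eps\;\le\;\Vb-V^{\theta,M}\;\le\;C\sqrt\eps .
\]
So there is a phase transition at $\vs=1$, the exponent of the classical model of Almgren and Chriss \cite{AC}. For $\vs<1$ the uncapped diffusion model gives the hidden state away for free and has no optimal strategy, whereas a positive tick size gives information a positive price. This is a structural reason for the point process framework of \cite{CEFS}. The theorem also shows that the cap $\numax$, which is imposed there as being without loss of generality, can strictly lower the value.

Our second result, Theorem~\ref{thm:sharp}, solves the uncapped problem to leading order. For $\vs<1$, distinct impact coefficients and almost every initial inventory,
\[
\Vb-V^{\theta,\infty}=\Gamma\,\theta^{(1-\vs)/2}+o\big(\theta^{(1-\vs)/2}\big).
\]
The constant $\Gamma$ is the expected integral, along the informed trader's optimal path, of the value of an ergodic detection problem. It is approached by strategies that follow the informed trader's schedule for an estimated regime and interrupt it by short bursts. We allow any finite number of regimes and assume no smoothness of a value function. For two regimes, Corollary~\ref{cor:two} evaluates $\Gamma$ up to an explicit factor, and exactly if the illiquid regime is absorbing.

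We now relate these results to earlier work. Execution with hidden regimes is also studied by Bayraktar and Ludkovski \cite{BL}, Casgrain and Jaimungal \cite{CJ}, and Chevalier, Hafsi and Ly Vath \cite{CHL}. In those models the trader learns from exogenous prices or order flow. Park and Van Roy \cite{PVR} and Neuman and Zhang \cite{NZ} bound the regret from learning a constant unknown impact over long horizons or many episodes, with quadratic costs. Cohen, Knochenhauer and Merkel \cite{CKM} give a viscosity characterization for a static unknown coefficient and a compact control set. Diffusive limits of fully observed pure jump problems are treated in \cite{ABC}. We know of no earlier result that gives the order or the constant of the loss from a switching hidden impact.

Several ideas that we use come from elsewhere. The comparison of the cost of a control with its square, which measures information, appears in the sequential estimation problem of Ekstr\"om and Karatzas \cite{EK}. Change detection by brief and intense sampling is due to Assaf \cite{Assaf} and Assaf and Ritov \cite{AR}; see also \cite{Yakir,DS}. The threshold rule in Proposition~\ref{prop:Lambda} is a Poisson analogue of their procedures. The change of measure on short intervals in Section~\ref{sec:lower} is familiar from switching bandits \cite{GM}. Leading constants given by local ergodic problems are typical of small-cost asymptotics \cite{ST,CRT}.

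The paper is organized as follows. Section~\ref{sec:model} describes the model and Section~\ref{sec:full} the informed trader. Section~\ref{sec:order} determines the order of the loss and Section~\ref{sec:sharp} its constant. Section~\ref{sec:ex} contains examples and consequences. Auxiliary proofs are in the appendix.

\section{The Model}\label{sec:model}

\subsection{The optimal liquidation problem}

A trader sells $w_0>0$ shares during $[0,T]$. She observes the return process $R$ of the bid price, where $\mathrm dS_t=S_{t-}\,\mathrm dR_t$ and $S_0=1$. A \emph{strategy} is a bounded nonnegative process $\nu$, predictable for the filtration $(\cF^R_t)$ of $R$, whose inventory $W_t=w_0-\int_0^t\nu_s\ud s$ stays nonnegative. The bound may depend on the strategy. The expected proceeds are
\[
J(\nu)=\E^\nu\Big[\int_0^Te^{-\rho t}S_t\,r(\nu_t)\ud t+e^{-\rho T}S_T\,h(W_T)\Big],\qquad r(\nu)=\nu(1-c\nu^\vs).
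\]
Here $\rho\ge0$, $c>0$, $\vs>0$, and $h\in C^2([0,\infty))$ is nondecreasing with $h(0)=0$. The function $r$ is maximal at $\numax=(c(1+\vs))^{-1/\vs}$. We put $M_0=\max(1,\numax)$.

\subsection{Dynamics of the bid price}

Let $Y$ be a Markov chain on $\{1,\dots,K\}$, $K\ge2$, with generator $(q_{ij})$ and initial law $(\pi_i)$. Fix $a>0$ and $b_i^\pm\ge0$. The permanent impact coefficients
\[
\gamma_1,\dots,\gamma_K\quad\text{are positive and pairwise distinct}
\]
throughout the paper. For a tick size $\theta\in(0,\frac12]$ we set $R=\theta(N^+-N^-)$, where the counting processes $N^\pm$ have, in state $i$, the intensities
\begin{equation}\label{eq:int}
\lambda_i^+=\frac a{\theta^2}+\frac{b_i^+}\theta,\qquad
\lambda_i^-(\nu)=\frac a{\theta^2}+\frac{b_i^-+\gamma_i\nu}\theta .
\end{equation}
This is the up-and-down-tick specification of \cite{CEFS}, with the regime-dependent liquidity parameter that is suggested there as an extension. For $\theta=0$ we use the corresponding diffusion
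\[
\mathrm dR_t=(b^+_{Y_t}-b^-_{Y_t}-\gamma_{Y_t}\nu_t)\ud t+\sqrt{2a}\ud B_t .
\]
As in \cite{CEFS}, the law $\P^\nu$ is obtained by Girsanov's theorem from a reference measure under which $R$ is independent of $Y$; see also \cite{Bremaud}.

For $M\le\infty$ let $V^{\theta,M}$ be the supremum of $J$ over strategies with $\nu\le M$. Let $\Vd$ be the supremum over deterministic strategies, and $\Vb$ the supremum over \emph{informed} strategies, which are predictable for the filtration $(\cF_t)$ of $(Y,R)$. The following condition is in force only where it is stated.

\begin{assumption}\label{ass}
We have $q_{ij}>0$ for all $i\ne j$, and $\Vb>\Vd$.
\end{assumption}

If $\Vb=\Vd$, information about $Y$ is worthless. Example~\ref{ex} gives a family of models with $\Vb>\Vd$. The letter $C$ denotes positive constants that depend on the model data but not on $\theta$, $M$ or the strategy.

\subsection{Removing the price}

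Put $\alpha_i=b_i^+-b_i^--\rho$ and $D_t=\exp\int_0^t(\alpha_{Y_s}-\gamma_{Y_s}\nu_s)\ud s$. Since at most $w_0$ shares are sold, $C^{-1}\le D_t\le C$. The process $e^{-\rho t}S_t/D_t$ is the stochastic exponential of the martingale part of $R$. It is a martingale because $\nu$ is bounded. We use it as a density with respect to $\P^\nu$ and write $\P,\E$ for the new measure, under which we work from now on. Then
\[
J(\nu)=\E\,\Pi(\nu),\qquad \Pi(\nu)=\int_0^TD_t\,r(\nu_t)\ud t+D_T\,h(W_T).
\]
The change of measure multiplies $\lambda^\pm$ by $1\pm\theta$; for $\theta=0$ it adds $2a$ to the drift. The process $Y$ remains an $(\cF_t)$-Markov chain with the same generator.

Lowering the rate to $\numax$ increases $D$ and $W$, and $r(\nu\wedge\numax)\ge r(\nu)^+$. Hence
\begin{equation}\label{eq:trunc}
\Pi(\nu\wedge\numax)\ge\Pi(\nu)\quad\text{pathwise}.
\end{equation}
It follows that the cap is harmless for strategies that depend on $Y$ alone. For strategies that depend on $R$ this conclusion cannot be drawn, because truncation changes the law of $R$.

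Given a path of $Y$, the law of $R$ is obtained by inserting that path into the intensities or the drift. We write $\P_i$ for this law when $Y\equiv i$. With $i$ understood, we write $\P_{s,j}$ for the law when $Y$ jumps exactly once, from $i$ to $j$ at time $s$. Girsanov's formula and the inequality $\lambda\log(\lambda/\lambda')-\lambda+\lambda'\le(\lambda-\lambda')^2/\lambda'$ give the relative entropy bound
\begin{equation}\label{eq:KL}
\mathrm{KL}\big(\P_i|_{\cF^R_t}\,\big\|\,\P_{s,j}|_{\cF^R_t}\big)\le C\,\E_i\int_s^t\Big(1+\frac{\nu_u^2}{1+\theta\nu_u}\Big)\ud u,\qquad s\le t .
\end{equation}
By the Brownian version of Girsanov's formula, it also holds for $\theta=0$.

\section{Full Information and Regret}\label{sec:full}

\subsection{The regret rate}

For $t\le T$ and $w\ge0$, let $v_i(t,w)$ be the supremum of $\E\,\Pi$ for the problem started at time $t$ in state $i$ with inventory $w$, over strategies predictable for the filtration of $Y$. It does not involve $\theta$. Put $\cO=(-\infty,T)\times(0,\infty)$. The two lemmas below are proved in Appendix~\ref{app:full}.

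\begin{lemma}\label{lem:reg}
The function $v_i$ is nonnegative, nondecreasing in $w$, Lipschitz on bounded sets, and locally semiconvex on $\cO$.
\end{lemma}

In particular, the one-sided derivative $v_i'(t,w;\nu)$ in the direction $(1,-\nu)$ exists on $\cO$. We define the \emph{regret rate}
\[
\ell_i(t,w,\nu)=-v_i'(t,w;\nu)-(\alpha_i-\gamma_i\nu)v_i(t,w)-\sum_jq_{ij}v_j(t,w)-r(\nu)
\]
on $\cO\times[0,\infty)$, and we set $\ell_i(t,0,\nu)=c\nu^{1+\vs}$. The rate of loss from acting optimally for regime $i$ when the regime is $j$ is
\[
L_{ij}(t,w)=\min\{\ell_j(t,w,\nu):\ \nu\ge0,\ \ell_i(t,w,\nu)=0\}.
\]
Let $\cW$ be the set of nonincreasing absolutely continuous paths $W:[0,T]\to[0,w_0]$ with $W_0=w_0$ and $\nu=-\dot W\in L^{1+\vs}$, equipped with the uniform norm. Along a path we abbreviate $\ell_i(t,W_t,\nu_t)$ to $\ell_i(t)$.

\begin{lemma}\label{lem:ell}
\begin{enumerate}
\item[(a)] The function $\ell_i$ is nonnegative and lower semicontinuous on $\cO\times[0,\infty)$. For $(t,w)\in[0,T)\times[0,w_0]$ we have $|\ell_i-c\nu^{1+\vs}|\le C(1+\nu)$.
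\item[(b)] For every interval $I$, the map $W\mapsto\int_I(\ell_i(t)-c\nu_t^{1+\vs})\ud t$ is continuous on $\cW$.
\item[(c)] From every $(t,w)$ there starts an \emph{$i$-optimal path}, that is, a deterministic inventory path along which $\ell_i=0$ almost everywhere.
\item[(d)] The zero set of $\ell_i(t,w,\cdot)$ is a nonempty subset of $[0,\numax]$. The function $L_{ij}$ is lower semicontinuous on $\cO$ and bounded on bounded sets.
\item[(e)] For $W\in\cW$ we have $\ell_j(t)=L_{ij}(t,W_t)$ at almost every $t$ with $\ell_i(t)=0$.
\end{enumerate}
\end{lemma}

By (a), for every $\eta\in(0,1)$ there is $\nu_\eta\ge1$ such that
\begin{equation}\label{eq:coercive}
\ell_i\ge(1-\eta)c\nu^{1+\vs}\quad\text{for }\nu>\nu_\eta;\qquad\text{moreover}\quad \ell_j\le C(1+\ell_i).
\end{equation}

\begin{proposition}\label{prop:regret}
We have $\Vb=\sum_i\pi_iv_i(0,w_0)$ for every $\theta$. Moreover, let $\nu$ be a bounded selling rate with $W\ge0$, adapted to any filtration in which $Y$ is a Markov chain with generator $(q_{ij})$. Then
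\begin{equation}\label{eq:regret}
\Vb-\E\,\Pi(\nu)=\E\int_0^TD_t\,\ell_{Y_t}(t)\ud t .
\end{equation}
\end{proposition}

\begin{proof}
The map $t\mapsto v_i(t,W_t)$ is absolutely continuous, with derivative $v_i'(t,W_t;\nu_t)$ while $W_t>0$. After $W$ reaches zero, $v_i$, $r$ and $\ell_i$ vanish almost everywhere. Integration by parts with the indicators $\I_{\{Y_t=i\}}$ shows that
\[
D_tv_{Y_t}(t,W_t)+\int_0^tD_s\big(r(\nu_s)+\ell_{Y_s}(s)\big)\ud s
\]
is a martingale. This gives \eqref{eq:regret} with $\sum_i\pi_iv_i(0,w_0)$ in place of $\Vb$. That sum is at least $\Vb$ because $\ell_i\ge0$, and at most $\Vb$ by definition.
\end{proof}

\subsection{The optimal path}

For a path $y$ of the chain and $W\in\cW$, put $\cR(y,W)=\int_0^T\ell_{y_t}(t)\ud t$. Concatenating optimal paths shows that $\cR(y,\cdot)$ has a zero.

\begin{definition}
The inventory $w_0$ is \emph{regular} if $\cR(Y,\cdot)$ has almost surely exactly one zero. We denote this zero by $W^*$ and the corresponding factor $D$ by $D^*$.
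\end{definition}

\begin{proposition}\label{prop:stable}
\begin{enumerate}
\item[(a)] If $\vs<1$, then Lebesgue-almost every $w_0>0$ is regular.
\item[(b)] Let $w_0$ be regular. Let $W^k$ be random elements of $\cW$, each defined on a space that carries a copy of $Y$, with $\E\,\cR(Y,W^k)\to0$. Then $W^k-W^*$ and $D^k-D^*$ tend to zero uniformly, in probability.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:full}. Applied to a maximizing sequence of $Y$-adapted strategies, part (b) shows that $W^*$ is adapted to $Y$. It is the optimal inventory of the informed trader.

\section{Partial Information I: The Order of the Loss}\label{sec:order}

Put $\mu=\min(M,1/\theta)$. Let $\eps=\mu^{\vs-1}$ if $\vs<1$, and $\eps=1$ if $\vs\ge1$.

\begin{theorem}\label{thm:order}
There is a constant $C$ such that, for all $\theta\in[0,\frac12]$ and $M\in[M_0,\infty]$,
\[
0\le\Vb-V^{\theta,M}\le C\sqrt\eps .
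\]
Under Assumption~\ref{ass} we also have $\Vb-V^{\theta,M}\ge C^{-1}\sqrt\eps$.
\end{theorem}

The proof occupies the rest of this section.

\subsection{The lower bound}\label{sec:lower}

We may assume $\eps>0$. Fix a strategy $\nu\le M$, let $\mathsf r=\Vb-J(\nu)$, and choose $i$ with $\pi_i>0$. The event $Y\equiv i$ has positive probability. The event that $Y$ jumps exactly once, from $i$ to $j$ at time $s$, has a density in $s$ that is bounded below. Hence \eqref{eq:regret} gives
\begin{equation}\label{eq:low1}
\E_i\int_0^T\ell_i(t)\ud t+\sum_{j\ne i}\int_0^T\!\!\int_s^T\E_{s,j}\,\ell_j(t)\ud t\ud s\le C\mathsf r .
\end{equation}
Each realization of $\nu$ is itself a deterministic strategy. Applying \eqref{eq:regret} to it gives $\Vb-\Vd\le C\sum_j\int_0^T\ell_j(t)\ud t$ pathwise. By \eqref{eq:coercive}, $\ell_j\le C(\ell_j\wedge1)+C\ell_i$. So for some $c_1>0$ depending only on the model data,
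\begin{equation}\label{eq:low2}
\sum_{j\ne i}\int_0^T\E_i\big(\ell_j(t)\wedge1\big)\ud t\ge c_1-C\mathsf r .
\end{equation}

If $1\le\nu\le M$, then $\nu^2/(1+\theta\nu)\le\nu^{1+\vs}/\eps$. This is clear for $\vs\ge1$. For $\vs<1$ it holds because $\nu^{1-\vs}/(1+\theta\nu)$ is at most $M^{1-\vs}$ and at most $\theta^{\vs-1}$. By \eqref{eq:coercive}, the integrand in \eqref{eq:KL} is therefore at most $C(1+\ell_i(u)/\eps)$. Since $\ell_j(t)$ is $\cF^R_t$-measurable, Pinsker's inequality yields
\[
\E_{s,j}\,\ell_j(t)\ge\E_i\big(\ell_j(t)\wedge1\big)-C\Big(\int_s^t\big(1+\eps^{-1}\E_i\,\ell_i(u)\big)\ud u\Big)^{1/2}.
\]
Integrate over $\Delta\le t\le T$ and $t-\Delta\le s\le t$, and sum over $j\ne i$. By \eqref{eq:low1}, \eqref{eq:low2} and the Cauchy--Schwarz inequality,
\[
C\mathsf r\ge\Delta\Big(c_1-C\mathsf r-C\Delta-C\sqrt{\Delta(1+\mathsf r/\eps)}\Big).
\]
Take $\Delta=\eta\sqrt\eps$ and recall that $\eps\le1$. If $\mathsf r\le\eta\sqrt\eps$, the bracket is at least $c_1-C\eta-C\sqrt{\eta+\eta^2}$, which exceeds $c_1/2$ for a small fixed $\eta$. Thus $\mathsf r\ge\eta\sqrt\eps\,\min(1,c_1/(2C))$ in either case. \qed

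\subsection{A test for the current regime}

From now on $\vs<1$, and $\mu$ is finite and large. Fix an integer $n\ge2$. Constants $C$ do not depend on $n$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\mu\to\infty$ with all auxiliary parameters fixed, uniformly in $\theta\le1/\mu$. The \emph{cost} of trading on a set of times is the integral of $c\nu_t^{1+\vs}$ over that set.

\begin{lemma}\label{lem:test}
For each current estimate $i$ there is a test that sells at rate $\mu$ for a time $O(\mu^{-2}\log^2\mu)$ and returns a state. Conditionally on the past and on $Y$ being constant during the test, the following hold.
\begin{enumerate}
\item[(a)] If $Y=i$, the test errs with probability at most $\eps^2$, and its expected cost is at most $C\eps\log n$.
\item[(b)] In every state the test errs with probability at most $2n^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sell at rate $\mu$ for a time $H/\mu^2$ in state $j$. On this interval $-\mu R$ has independent increments and jumps of size $\mu\theta\le1$. Its increment has mean $H(\gamma_j+O(1/\mu))$ and variance at most $CH$. Divide the increment by $H$ and select the state whose coefficient is nearest. By Bernstein's inequality, the selection is wrong with probability at most $2e^{-H/C}$. So there is $H_n\le C\log n$ such that \emph{stage $d$}, the experiment with $H=dH_n$, errs with probability at most $n^{-3d}$.

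Run the stages $d=1,\dots,d_*=\lceil\log\mu\rceil$ in turn. Stop and return $i$ as soon as a stage selects $i$. If none does, return the selection of the last stage. In state $i$ an error requires an error in the last stage, and $n^{-3d_*}\le\mu^{-2}\le\eps^2$. The expected cost in state $i$ is at most $c\eps H_n\sum_dd\,n^{-3(d-1)}\le2c\eps H_n$. In any state an error requires an error in some stage, and $\sum_dn^{-3d}\le2n^{-3}$.
\end{proof}

\subsection{Burst strategies and the upper bound}\label{sec:burst}

Fix also $H\ge0$ and $\bar x\ge1$, and put
\[
m=n^2,\qquad\delta=\sqrt\eps/n,\qquad\Delta=m\delta=n\sqrt\eps,\qquad\omega=\mu^{-2}(H+H_nd_*^2)=o(\eps).
\]
The interval $[0,\omega]$ is the initial \emph{window}. The remaining time is divided into \emph{blocks} $[t_k,t_{k+1})$ with $t_k=\omega+k\Delta$, and each block into $m$ \emph{periods} of length $\delta$. The last $\omega$ time units of each period form its window. A \emph{burst strategy} maintains an estimate $\hY$ and a planned inventory $\hW$ as follows.
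\begin{itemize}
\item On $[0,\omega)$ we set $\hY=1$. In the initial window the trader runs stage $d_*$ alone, and its result is $\hY_\omega$.
\item In each later window she first \emph{monitors}: for a time of at most $H/\mu^2$ she sells at a predictable rate not exceeding $\bar x\mu$. She may then run the test with her current estimate, and she must do so in the last window of each block. The result becomes the value of $\hY$ at the end of the window. For the rest of a window she does not trade.
\item The plan $\hW$ starts at $w_0$ and follows an $i$-optimal path while $\hY=i$. A new path is chosen only when $\hY$ changes. Outside the windows the trader sells at the planned rate $\hnu\le\numax$.
\end{itemize}
The estimate has finitely many possible histories, so no measurable selection is needed. Denote the rate just described by $\nu$. We compute all probabilities for $\nu$, ignoring the inventory constraint. The strategy actually used is $\nu^\circ$, which equals $\nu$ until the inventory is exhausted and is zero afterwards. The two laws agree up to that time, so $J(\nu^\circ)=\E\,\Pi(\nu^\circ)$. We write $\hD$ and $\widehat\ell_j(t)=\ell_j(t,\hW_t,\hnu_t)$ for quantities along the plan. Note that $\widehat\ell_j\le C$ and $\widehat\ell_{\hY_t}(t)=0$ almost everywhere.

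Call a block \emph{quiet} if $\hY_{t_k}=Y_{t_k}$, the chain does not jump in it, and none of its tests errs.

\begin{lemma}\label{lem:burst}
For large $\mu$, each block fails to be quiet with probability at most $C\Delta$, and $\P(\hY_{t_k}\ne Y_{t_k})\le Cn^{-3}\Delta$. Moreover,
\begin{equation}\label{eq:blocks}
\Vb-J(\nu^\circ)\le\sum_k\E\,\Xi_k+o(\sqrt\eps),\qquad
\Xi_k=\int_{t_k}^{t_{k+1}}\hD_t\big(\widehat\ell_{Y_t}(t)+c\nu_t^{1+\vs}\I_{\{t\text{ in a window}\}}\big)\ud t,
\end{equation}
where the sum runs over the blocks contained in $[0,T]$.
\end{lemma}

\begin{proof}
Let $e_k=\P(\hY_{t_k}\ne Y_{t_k})$. The number $e_k+C\Delta+m\eps^2$ bounds the probability that block $k$ is not quiet. It also bounds the probability that the last test of the block starts with a wrong estimate. By Lemma~\ref{lem:test},
\[
e_0\le\eps^2+C\omega,\qquad e_{k+1}\le2n^{-3}(e_k+C\Delta+m\eps^2)+\eps^2+C\omega .
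\]
Since $2n^{-3}\le\frac14$ and $\eps^2+\omega=o(\Delta)$, the first two claims follow.

Next, $\xi:=\int_0^T|\nu-\hnu|\ud t=O(\mu\omega/\delta)=O(\sqrt\eps\,\mu^{-\vs}\log^2\mu)=o(\sqrt\eps)$. If the inventory is exhausted, the plan holds at most $\xi$ shares at that time. So $\int_0^T|\nu^\circ-\hnu|\ud t\le2\xi$, and the inventory and the factor $D$ of $\nu^\circ$ are within $C\xi$ of $\hW$ and $\hD$. Outside the windows both rates lie in $[0,\numax]$, where $r$ is Lipschitz. Inside them $r(\nu^\circ)\ge-c\nu^{1+\vs}$. The windows have total length $o(\sqrt\eps)$ and total cost $O(\sqrt\eps\log^2\mu)$. Hence
\[
\Pi(\hnu)-\Pi(\nu^\circ)\le\int_{\text{windows}}\hD_t\,c\nu_t^{1+\vs}\ud t+o(\sqrt\eps).
\]
Take expectations and apply \eqref{eq:regret} to $\hnu$. The initial window and the incomplete last block contribute $O(\Delta^2+\eps\log^2\mu)=o(\sqrt\eps)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:order}]
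If $\vs\ge1$ or $\mu$ is bounded, it suffices to note that $0\le V^{\theta,M}\le\Vb$. For $\vs<1$ and large finite $\mu$, take $n=2$, no monitoring, and only the compulsory tests. This strategy respects the cap. In a quiet block $\widehat\ell_{Y_t}(t)=0$ almost everywhere. Lemmas~\ref{lem:test} and~\ref{lem:burst} therefore give
\[
\E\,\Xi_k\le C\Delta^2+C\eps+O(\Delta\,\eps\log^2\mu)\le C\eps .
\]
There are at most $T/\Delta$ blocks, so the loss is at most $C\sqrt\eps$. The case $\theta=0$, $M=\infty$ follows by letting $M\to\infty$.
\end{proof}

\section{Partial Information II: The Sharp Constant}\label{sec:sharp}

In this section $\vs<1$ and $M=\infty$, so that $\mu=1/\theta$ and $\eps=\theta^{1-\vs}$.

\subsection{The monitoring problem}

Measure time in units of $\theta^2$ and write $\nu=x/\theta$. To leading order, downward ticks then arrive with intensity $a+\gamma_ix$, and trading costs $\eps\,cx^{1+\vs}$ per unit of time. This leads to the following problem, which contains neither $\theta$ nor an inventory.

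Fix a state $i$ and an integer $m\ge1$. A \emph{scheme} consists of a period length $H>0$ and a bounded predictable control $x\ge0$ of a counting process $N$ on $[0,mH]$. Under $P^i$ the intensity of $N$ is $a+\gamma_ix_u$. Under $P^{l,j}$, the coefficient $\gamma_i$ is replaced by $\gamma_j$ from the start of period $l$ onwards. For $j\ne i$ let
\[
Z^j_l=\exp\Big(\int_{(l-1)H}^{lH}\log\frac{a+\gamma_jx_u}{a+\gamma_ix_u}\ud N_u-(\gamma_j-\gamma_i)\int_{(l-1)H}^{lH}x_u\ud u\Big)
\]
be the likelihood ratio of period $l$. The Shiryaev--Roberts statistics are defined by $U^j_0=0$ and $U^j_l=(1+U^j_{l-1})Z^j_l$. For bounded $\varphi$ that depends on the first $l$ periods,
\begin{equation}\label{eq:SR}
E^i[U^j_l\varphi]=\sum_{l'\le l}E^{l',j}[\varphi].
\end{equation}
For a vector $z=(z_j)_{j\ne i}\ge0$ of delay costs and a false alarm cost $\beta>0$, put
\begin{align}
F^i_{m,\beta}(z)&=\inf_{\text{schemes}}E^i\Big[c\int_0^{mH}x_u^{1+\vs}\ud u+\sum_{l=1}^m\min(z\cdot U_l,\beta)\Big],\label{eq:F}\\
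\Lambda_i(z)&=\sup_{m\ge1,\ \beta>0,\ \sigma>0}\frac{F^i_{m,\beta}(\sigma^2z)}{(m+1)\sigma},\qquad
G^i_n(z)=F^i_{n^2,n}(z/n^2).\label{eq:Lambda}
\end{align}
These functions are nondecreasing in $z$. Since $E^iU^j_l=l$, the expectation in \eqref{eq:F} is Lipschitz in $z$, uniformly over schemes. The lowest cost of a unit of relative entropy is
\begin{equation}\label{eq:kappa}
\kappa_{ij}=\min_{x>0}\frac{c\,x^{1+\vs}}{I_{ij}(x)},\qquad
I_{ij}(x)=(a+\gamma_ix)\log\frac{a+\gamma_ix}{a+\gamma_jx}+(\gamma_j-\gamma_i)x .
\end{equation}
The minimum is attained and positive, because $I_{ij}$ is quadratic at zero and linear at infinity.

\begin{proposition}\label{prop:Lambda}
\begin{enumerate}
\item[(a)] The function $\Lambda_i$ is finite and homogeneous of degree $\frac12$. We have $G^i_n/n\le(1+n^{-2})\Lambda_i$, and $G^i_n/n\to\Lambda_i$ pointwise.
\item[(b)] We have $\Lambda_i(z)\ge2\max_{j\ne i}\sqrt{\kappa_{ij}z_j}$.
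\item[(c)] If $K=2$, $j\ne i$ and $\chi=\min(1,\gamma_j/\gamma_i)$, then $\Lambda_i(z)\le(\chi^{1/2}+\chi^{-1/2})\sqrt{\kappa_{ij}z}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:mon}. Part (a) identifies $\Lambda_i$ as the optimal long-run average cost of monitoring. We can now state the main result.

\begin{theorem}\label{thm:sharp}
Let $0<\vs<1$ and let $w_0$ be regular, which is the case for almost every $w_0$. Then
\[
\lim_{\theta\downarrow0}\frac{\Vb-V^{\theta,\infty}}{\theta^{(1-\vs)/2}}
=\Gamma:=\sum_{i=1}^K\E\int_0^T\I_{\{Y_t=i\}}\,D^*_t\,\Lambda_i\Big(\big(q_{ij}L_{ij}(t,W^*_t)\big)_{j\ne i}\Big)\ud t .
\]
The limit is the same if the trader is restricted to burst strategies.
\end{theorem}

Since $L_{ij}$ need not be continuous, both halves of the proof use \emph{minorants}. These are families $g=(g_{ij})_{i\ne j}$ of continuous nonnegative functions with compact support in $\cO$, such that $g_{ij}<L_{ij}$ on the support of $g_{ij}$. Some sequence of minorants increases to $L$. Indeed, by lower semicontinuity there are continuous compactly supported $f_k\ge0$ increasing to $L_{ij}$, and we may take $(f_k-1/k)^+$. Write
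\[
z_i(t,w)=\big(q_{ij}g_{ij}(t,w)\big)_{j\ne i},\qquad
\Gamma_{n,g}=\frac1n\,\E\int_0^TD^*_t\,G^{Y_t}_n\big(z_{Y_t}(t,W^*_t)\big)\ud t .
\]
By Proposition~\ref{prop:Lambda}(a), monotone convergence and Fatou's lemma,
\begin{equation}\label{eq:Gng}
\Gamma_{n,g}\le(1+n^{-2})\Gamma,\qquad\liminf_{n\to\infty}\ \sup_g\Gamma_{n,g}\ge\Gamma .
\end{equation}

\subsection{Proof of the lower bound}

The idea is to reveal the regime at the start of each short block and to show that any strategy then contains a monitoring scheme.

Fix $n$ and a minorant $g$. For all sufficiently small $\eta>0$ and all $j\ne i$,
\begin{equation}\label{eq:sep}
\ell_i(t,w,\nu)\le\eta\quad\Longrightarrow\quad\ell_j(t,w,\nu)\ge g_{ij}(t,w).
\end{equation}
Otherwise there is a sequence with $(t,w)$ in the support of $g_{ij}$, with $\ell_i\to0$ and $\ell_j<g_{ij}$. Its rates are bounded by \eqref{eq:coercive}. At a limit point, lower semicontinuity gives $\ell_i=0$ and $\ell_j\le g_{ij}<L_{ij}$, a contradiction. Fix such an $\eta<\frac13$.

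For each $\theta$ choose a strategy with $J(\nu)\ge V^{\theta,\infty}-\eps$. Its regret tends to zero by Theorem~\ref{thm:order}. So $W\to W^*$ and $D\to D^*$ in the sense of Proposition~\ref{prop:stable}. Keep $m=n^2$ and $\delta=\sqrt\eps/n$, but in this subsection use blocks of length $\Delta'=(m+1)\delta$, starting at $t_k=k\Delta'$. We claim that
\begin{equation}\label{eq:claim}
\E\Big[\int_{t_k}^{t_{k+1}}D_t\,\ell_{Y_t}(t)\ud t\ \Big|\ \cF_{t_k}\Big]
\ge(1-3\eta)\,\eps\,D_{t_k}\,G_n^{Y_{t_k}}\big(z_{Y_{t_k}}(t_k,W_{t_k})\big)-o(\eps),
\end{equation}
uniformly in $k$ and in the past. Freeze the past, and put $i=Y_{t_k}$ and $z=z_i(t_k,W_{t_k})$. The laws $\P_i$ and $\P_{s,j}$ now refer to the block.

\emph{Step 1: localization.} Let $\zeta$ be the first time in the block at which $\int_{t_k}^tc\nu_s^{1+\vs}\I_{\{\nu_s>\nu_\eta\}}\ud s$ reaches $\eps n^3/\eta$, with $\zeta=t_{k+1}$ if there is none. Define
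\[
x_t=\theta\nu_t\I_{\{\nu_t>\nu_\eta,\ t\le\zeta\}},\qquad
X=c\int_{t_k}^{t_{k+1}}x_t^{1+\vs}\,\frac{\mathrm dt}{\theta^2}\le\frac{n^3}\eta,\qquad
A_t=\I_{\{t\ge\zeta\ \text{or}\ \ell_i(t)>\eta\}} .
\]
Only $O(\sqrt\eps)$ shares are sold on $[t_k,\zeta]$. On this interval $D_t=(1+o(1))D_{t_k}$ and $g_{ij}(t,W_t)=g_{ij}(t_k,W_{t_k})+o(1)$. The chain has no jump in the block with probability $1-o(1)$, and a single jump to $j$ has density $q_{ij}(1+o(1))$. By \eqref{eq:sep}, the left side of \eqref{eq:claim} is at least
\begin{equation}\label{eq:step1}
(1-o(1))D_{t_k}\Big(\E_i\int_{t_k}^\zeta\ell_i(t)\ud t+\sum_{j\ne i}z_j\int_{t_k}^{t_{k+1}}\!\!\int_s^{t_{k+1}}\E_{s,j}(1-A_t)\ud t\ud s\Big)-o(\eps).
\end{equation}

\emph{Step 2: discretization.} For an offset $u\in[0,\delta)$ put $s_l=t_k+u+(l-1)\delta$, and let $\varphi_l\in[0,1]$ be the average of $A$ over $[s_l,s_{l+1})$, for $l=1,\dots,m$. If $\zeta<t_{k+1}$, then $\eta X=nm$. Hence, using \eqref{eq:coercive} for the second inequality,
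\[
n\sum_l\varphi_l\le\frac n{\delta\eta}\int_{t_k}^\zeta\ell_i(t)\ud t+\eta X,\qquad
(1-\eta)\,\eps X\le\int_{t_k}^\zeta\ell_i(t)\ud t .
\]
Since $\eps/\delta\to0$, for small $\theta$ we obtain $\int_{t_k}^\zeta\ell_i(t)\ud t\ge(1-3\eta)\,\eps\,(X+n\sum_l\varphi_l)$ for every offset. In the double integral in \eqref{eq:step1}, restrict $s$ to $[t_k,t_k+m\delta)$ and write it as $s=s_{l'}$ for a unique pair $(u,l')$. As $\delta^2=\eps/n^2$, the bracket in \eqref{eq:step1} is at least $(1-3\eta)\eps$ times the average over $u$ of
\begin{equation}\label{eq:step2}
\E_i\Big[X+n\sum_l\varphi_l\Big]+\frac1{n^2}\sum_{j\ne i}z_j\sum_{l'\le l}\E_{s_{l'},j}(1-\varphi_l).
\end{equation}

\emph{Step 3: comparison with a scheme.} The variables $X$ and $\varphi_l$ are determined by the observations up to $\zeta$, and they are bounded uniformly in $\theta$. Replace the intensities of $N^+$ and $N^-$ in each state $j$ by $a/\theta^2$ and $(a+\gamma_jx_t)/\theta^2$. Up to time $\zeta$ this changes them by a factor $1+O(\theta)$. The integrated intensities over the block are $O(\Delta'/\theta^2+1/\theta)$. So the relative entropy between the old and new laws, up to $\zeta$, is $O(\Delta'+\theta)$. Consequently \eqref{eq:step2} changes by $o(1)$.

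The path of $N^+$ and the part of $N^-$ before $s_1$ have the same joint law under all the new measures. Condition on them. In time units of $\theta^2$, the control $x$ on $[s_1,s_{m+1}]$ is then a scheme for $N^-$ with period length $\delta/\theta^2$, and the measures become $P^i$ and $P^{l',j}$. By \eqref{eq:SR}, the conditional version of \eqref{eq:step2} equals
\[
E^i\Big[X+\sum_l\Big(n\varphi_l+\frac{z\cdot U_l}{n^2}(1-\varphi_l)\Big)\Big]\ge G^i_n(z).
\]
This proves \eqref{eq:claim}.

Now sum \eqref{eq:claim} over the blocks contained in $[0,T]$, and note that $\eps/\Delta'=\sqrt\eps\,n/(n^2+1)$. The resulting Riemann sums are bounded. They converge in probability, since $G_n^i\circ z_i$ is continuous and $Y$ has finitely many jumps. By \eqref{eq:regret},
\[
\liminf_{\theta\downarrow0}\frac{\Vb-V^{\theta,\infty}}{\sqrt\eps}\ge(1-3\eta)\frac{n^2}{n^2+1}\,\Gamma_{n,g}.
\]
Let $\eta\to0$ and use \eqref{eq:Gng}. The lower limit is at least $\Gamma$. \qed

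\subsection{Proof of the upper bound}

Fix a large $n$ and a minorant $g$. Constants $C$ depend on neither. By the Lipschitz property after \eqref{eq:Lambda}, there is a finite family of schemes with $m=n^2$ periods that contains, for each $i$ and each $z$ in the range of $z_i$, a scheme within $1$ of the infimum $G^i_n(z)$. Let $H$ and $\bar x$ bound their period lengths and controls.

We use the following burst strategy, in the notation of Section~\ref{sec:burst}. At time $t_k$ the trader puts $i=\hY_{t_k}$ and $z=z_i(t_k,\hW_{t_k})$, and selects such a scheme. In the $l$-th window of the block she monitors by running period $l$ of the scheme, with rate $x/\theta$ and time unit $\theta^2$. The scheme is fed only with the downward ticks of the monitoring phases. She runs the test when $l=m$ and on the \emph{alarm} event $\mathcal A_l=\{z\cdot U_l/n^2>n\}$. The scheme continues to the end of the block even if $\hY$ changes.

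In these time units the monitored ticks have intensity $(1-\theta)(a+\theta b_j^-+\gamma_jx)$ in state $j$. So if $Y$ stays at $i$, their law is within $o(1)$ of $P^i$ in total variation. If $Y$ jumps once, from $i$ to $j$, in period $l$ and before its window, their law is within $o(1)$ of $P^{l,j}$. We estimate $\E\,\Xi_k$ in three parts.

\emph{Exceptional blocks.} Call a block exceptional in each of the following cases: $\hY_{t_k}\ne Y_{t_k}$; the chain jumps twice, or jumps in a window; a test started with the correct estimate errs; the chain jumps and the first test after the jump errs. By Lemmas~\ref{lem:test} and~\ref{lem:burst}, this has probability at most $Cn^{-3}\Delta$ for small $\theta$. Since always $\Xi_k\le C\Delta+O(\eps\log^2\mu)\le C\Delta$, exceptional blocks contribute at most $C\eps/n$ to $\E\,\Xi_k$.

In the other two cases we condition on $\cF_{t_k}$, with $\hY_{t_k}=Y_{t_k}=i$. Note that $\hD_t=(1+o(1))\hD_{t_k}$ on the block.

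\emph{Nonexceptional blocks without a jump.} Only the windows contribute. By Lemma~\ref{lem:test}(a), their contribution is at most
\begin{equation}\label{eq:up1}
\eps\hD_{t_k}\Big(cE^i\!\int x_u^{1+\vs}\ud u+C\log n\Big(1+\sum_lP^i(\mathcal A_l)\Big)\Big)+o(\eps).
\end{equation}

\emph{Nonexceptional blocks with a jump.} The windows contribute $O(\Delta\,\eps\log^2\mu)=o(\eps)$. If the jump is to $j$ and falls in period $l'$, the estimate is wrong for a time of at most $\delta(1+\sum_{l\ge l'}\I_{\mathcal A_l^c})$. During this time $\hW$ follows the $i$-optimal path $W^{(k)}$ that was in use at $t_k$. Along that path $\ell_j\ge L_{ij}\ge g_{ij}$ almost everywhere. Put
\[
\Theta_k=\sum_{j\ne i}\int_{t_k}^{t_{k+1}}\Big(\ell_j\big(t,W^{(k)}_t,\nu^{(k)}_t\big)-g_{ij}\big(t,W^{(k)}_t\big)\Big)\ud t .
\]
This variable is $\cF_{t_k}$-measurable and lies in $[0,C\Delta]$. A first jump to $j$ in a given period has probability at most $q_{ij}\delta$. Split $\ell_j$ as $g_{ij}+(\ell_j-g_{ij})$, and use \eqref{eq:SR} and $m\delta^2=\eps$. The contribution of these blocks is at most
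\begin{equation}\label{eq:up2}
\eps\hD_{t_k}\sum_lE^i\Big[\frac{z\cdot U_l}{n^2}\I_{\mathcal A_l^c}\Big]+C\eps+C\Delta\,\Theta_k .
\end{equation}

Take $n$ so large that $C\log n\le n$ in \eqref{eq:up1}. By the definition of the alarms,
\[
n\I_{\mathcal A_l}+\frac{z\cdot U_l}{n^2}\I_{\mathcal A_l^c}=\min\Big(\frac{z\cdot U_l}{n^2},n\Big).
\]
Adding the three contributions therefore gives, for small $\theta$,
\begin{equation}\label{eq:up3}
\E\,\Xi_k\le\eps\,\E\Big[\hD_{t_k}G_n^{Y_{t_k}}\big(z_{Y_{t_k}}(t_k,\hW_{t_k})\big)\Big]+C\eps\log n+C\Delta\,\E\,\Theta_k .
\end{equation}

Lemma~\ref{lem:burst} gives $\E\,\cR(Y,\hW)=O(\Delta)$, so $\hW\to W^*$ and $\hD\to D^*$ by Proposition~\ref{prop:stable}. In a quiet block $W^{(k)}=\hW$, $Y=i$ and $\widehat\ell_i=0$. Hence
\[
\sum_k\E\,\Theta_k=\E\int_0^T\sum_{j\ne Y_t}\big(\widehat\ell_j(t)-\widehat\ell_{Y_t}(t)-g_{Y_tj}(t,\hW_t)\big)\ud t+O(\Delta).
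\]
The terms $c\hnu^{1+\vs}$ cancel in the difference. By Lemma~\ref{lem:ell}(a) and (b), the integral is uniformly bounded and, for each path of $Y$, continuous in $\hW$. By Lemma~\ref{lem:ell}(e), the right side converges to
\[
\Theta(g)=\E\int_0^T\sum_{j\ne Y_t}(L_{Y_tj}-g_{Y_tj})(t,W^*_t)\ud t .
\]
Sum \eqref{eq:up3} over the blocks and use \eqref{eq:blocks}, \eqref{eq:Gng} and $\Delta=n\sqrt\eps$. We obtain
\[
\limsup_{\theta\downarrow0}\frac{\Vb-J(\nu^\circ)}{\sqrt\eps}\le(1+n^{-2})\Gamma+C\,\frac{\log n}n+Cn\,\Theta(g).
\]
Let $g$ increase to $L$, so that $\Theta(g)\to0$, and then let $n\to\infty$. This completes the proof of Theorem~\ref{thm:sharp}. \qed

\section{Examples and Consequences}\label{sec:ex}

\subsection{The diffusion model and the rate cap}

\begin{corollary}\label{cor:diff}
Let $0<\vs<1$ and suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(a)] In the uncapped diffusion model $V^{0,\infty}=\Vb$, and no strategy attains this value.
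\item[(b)] There are $M<\infty$ and $c_2>0$ such that $V^{\theta,M}\ge V^{\theta,\numax}+c_2$ for all small $\theta$.
\item[(c)] If strategies $\nu^\theta$ lose $O(\theta^{(1-\vs)/2})$ relative to $\Vb$, then $\liminf_{\theta\downarrow0}\theta\|\nu^\theta\|_\infty>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The equality in (a) is the case $\eps=0$ of Theorem~\ref{thm:order}. An optimal strategy would have zero regret, so $\nu\le\numax$ almost everywhere by Lemma~\ref{lem:ell}(d). This contradicts the lower bound for $M=M_0$. For (b), compare that lower bound with the upper bound for a large $M$. For (c), apply the lower bound with $M=\max(M_0,\|\nu^\theta\|_\infty)$.
\end{proof}

Part (b) shows that the reduction to $\nu\le\numax$ in \cite[Section~2.1]{CEFS} is a genuine restriction in the general model of that paper. Their analysis of the capped problem does not depend on this reduction. Our results say nothing about their numerical example, in which the liquidity parameter is common to both regimes.

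\begin{remark}
As $\theta\to0$, the power law is used at rates where the execution price $S(1-c\nu^\vs)$ is negative. The disappearance of the loss is not caused by this. Suppose that execution prices are floored at zero, so that $r$ is replaced by $r^+$. The argument for \eqref{eq:trunc} and Proposition~\ref{prop:regret} show that $\Vb$ is unchanged, while $V^{\theta,M}$ can only increase. So the upper bound of Theorem~\ref{thm:order} persists. The lower bound and the constant $\Gamma$ do rely on the power law at high rates.
\end{remark}

\subsection{Two regimes}

\begin{corollary}\label{cor:two}
In the setting of Theorem~\ref{thm:sharp}, let $K=2$ and $\gamma_1<\gamma_2$. For $\{i,j\}=\{1,2\}$ put
\[
\Gamma_i=2\sqrt{\kappa_{ij}q_{ij}}\ \E\int_0^T\I_{\{Y_t=i\}}D^*_t\sqrt{L_{ij}(t,W^*_t)}\ud t .
\]
Then
\[
\Gamma_1+\Gamma_2\le\Gamma\le\Gamma_1+\frac{\gamma_1+\gamma_2}{2\sqrt{\gamma_1\gamma_2}}\,\Gamma_2 .
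\]
In particular $\Gamma=\Gamma_1$ if $q_{21}=0$.
\end{corollary}

\begin{proof}
Insert Proposition~\ref{prop:Lambda}(b) and (c) into the definition of $\Gamma$.
\end{proof}

If impact doubles in the illiquid regime, the two bounds differ by less than $6.1\%$. The asymmetry between the regimes comes from the ticks. Evidence that the market is still liquid accumulates continuously, while no downward tick arrives. Evidence that it is still illiquid arrives in jumps, which overshoot any threshold.

\begin{example}\label{ex}
Let $h\equiv0$ and $w_0>\numax T$. The informed trader never exhausts her inventory. For $w>\numax(T-t)$ the function $v_i$ depends on $t$ only and solves
\[
-\dot v_i=\alpha_iv_i+\sum_jq_{ij}v_j+\max_{\nu\ge0}\big(r(\nu)-\gamma_iv_i\nu\big),\qquad v_i(T)=0 .
\]
The unique zero of $\ell_i$ and the mismatch cost are
\[
\nu_i(t)=\numax\big((1-\gamma_iv_i(t))^+\big)^{1/\vs},\qquad
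L_{ij}=r(\nu_j)-r(\nu_i)-\gamma_jv_j\,(\nu_j-\nu_i).
\]
So every such $w_0$ is regular. As $t\to T$ we have $v_i(t)\sim r(\numax)(T-t)$, and hence the rates $\nu_i(t)$ are pairwise distinct for $t<T$ close to $T$. At these times $\min_\nu\sum_j\ell_j>0$. If all transition rates are positive, \eqref{eq:regret} gives $\Vb>\Vd$. Thus Assumption~\ref{ass} holds for every $\vs>0$, and $\Gamma>0$ when $\vs<1$.
\end{example}

\appendix

\section{Full information: proofs}\label{app:full}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Not trading gives $v_i\ge0$. A strategy remains feasible when $w$ increases, and $h$ is nondecreasing, so $v_i$ is nondecreasing in $w$. By \eqref{eq:trunc} we may assume $\nu\le\numax$. For such strategies the payoff is Lipschitz in the inventory, in the horizon, and in $\nu$ for the $L^1$ norm, on bounded sets. A strategy is adapted to a smaller inventory or horizon by stopping it, and to a longer horizon by extending it by zero. Since the problem is homogeneous in time, $v_i$ is Lipschitz on bounded sets.

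Put $\tau=T-t$, rescale time to $[0,1]$, and write $\nu_{t+\tau s}=(w/\tau)u_s$, so that the constraint is $\int_0^1u_s\ud s\le1$. The rescaled chain has generator $(\tau q_{ij})$. Its law has the density $\tau^{\mathsf n}\exp((\tau-1)\int_0^1q_{Y_sY_s}\ud s)$ with respect to the law for $\tau=1$, where $\mathsf n$ is the number of jumps. The payoff is
\[
\int_0^1\mathsf d_s\big(wu_s-cw^{1+\vs}\tau^{-\vs}u_s^{1+\vs}\big)\ud s+\mathsf d_1\,h\Big(w-w\int_0^1u_s\ud s\Big),
\]
where $\mathsf d_s=\exp\int_0^s(\tau\alpha_{Y_{s'}}-w\gamma_{Y_{s'}}u_{s'})\ud s'$. For $(\tau,w)$ in a compact subset of $(0,\infty)^2$ we may, by \eqref{eq:trunc}, restrict to controls $u$ bounded by one constant. Then $v_i$ is the supremum of a fixed family of $C^2$ functions of $(\tau,w)$. Their second derivatives are uniformly bounded, because $\mathsf n$ has all exponential moments. Such a supremum is semiconvex.
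\end{proof}

We use the following standard facts on a locally semiconvex function $v$; see \cite[Chapter~3]{CS}. Its subdifferential $\partial v$ is nonempty, compact, locally bounded, and has a closed graph. Its one-sided derivative in a direction $e$ is $\max_{p\in\partial v}p\cdot e$. On compact convex sets, $(p-p')\cdot(\xi-\xi')\ge-C|\xi-\xi'|^2$ for $p\in\partial v(\xi)$ and $p'\in\partial v(\xi')$, with $C$ depending on the set.

\begin{proof}[Proof of Lemma~\ref{lem:ell}]
(a) Lower semicontinuity follows from the facts just quoted, and the growth bound from the Lipschitz property. Conditioning on the first jump of $Y$ gives the usual Bellman equation \cite{Davis},
\begin{equation}\label{eq:bellman}
v_i(t,w)=\sup_\nu\Big\{\int_t^Td_s\Big(r(\nu_s)+\sum_{j\ne i}q_{ij}v_j(s,W_s)\Big)\ud s+d_T\,h(W_T)\Big\}.
\end{equation}
Here $\nu$ runs over deterministic strategies and $d_s=\exp\int_t^s(\alpha_i+q_{ii}-\gamma_i\nu_u)\ud u$. Use a constant rate $\nu$ on $[t,t+\sigma]$ and a nearly optimal continuation, divide by $\sigma$, and let $\sigma\downarrow0$. This gives $\ell_i(t,w,\nu)\ge0$.

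(b) For $I=[s,s']$ the integral equals
\[
v_i(s,W_s)-v_i(s',W_{s'})-\int_I\Big(\alpha_iv_i+\sum_jq_{ij}v_j\Big)(t,W_t)\ud t+\int_I\big(1-\gamma_iv_i(t,W_t)\big)\ud W_t .
\]
Each term is continuous under uniform convergence of continuous monotone paths.

(c) By the chain rule, the expression in braces in \eqref{eq:bellman} equals $v_i(t,w)-\int_t^Td_s\,\ell_i(s)\ud s$. So the infimum of $\int_t^T\ell_i(s)\ud s$ is zero. By (a), the rates of a minimizing sequence are bounded in $L^{1+\vs}$. Along a subsequence they converge weakly and the paths converge uniformly. By (b) and the weak lower semicontinuity of the norm, the limit is $i$-optimal.

(d) On $\cO$ we have $\ell_i=\min_{p\in\partial v_i}\Phi_p$, where
\[
\Phi_p(\nu)=\nu(p_w+\gamma_iv_i)-r(\nu)-p_t-\alpha_iv_i-\sum_jq_{ij}v_j .
\]
Each $\Phi_p$ is nonnegative and strictly convex on $[0,\infty)$. A zero $\nu$ of $\ell_i$ therefore minimizes some $\Phi_p$, which means
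\begin{equation}\label{eq:feedback}
\nu=\psi(p_w+\gamma_iv_i),\qquad\psi(y)=\numax\big((1-y)^+\big)^{1/\vs}.
\end{equation}
Since $p_w\ge0$ and $v_i\ge0$, we get $\nu\le\numax$. To find a zero at $(t,w)$, take zeros at points of an $i$-optimal path that tend to $(t,w)$, and use lower semicontinuity. The zero set is closed in $\cO\times[0,\numax]$ and $\ell_j$ is lower semicontinuous, so the minimum defining $L_{ij}$ is attained and lower semicontinuous. It is bounded on bounded sets because $v_j$ is Lipschitz there.

(e) The case $W_t=0$ is trivial. At almost every other $t$, both $W$ and $s\mapsto v_i(s,W_s)$ are differentiable. The one-sided derivatives of $v_i$ in the directions $\pm(1,-\nu_t)$ are then opposite, so $p\cdot(1,-\nu_t)$ is the same for all $p\in\partial v_i(t,W_t)$. If $\ell_i(t)=0$, every $\Phi_p$ vanishes at $\nu_t$, and hence nowhere else. So $\nu_t$ is the only zero of $\ell_i(t,W_t,\cdot)$.
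\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
The functional $\cR$ is Borel. The sets and infima below are obtained from it by projection, so they are universally measurable.

(a) Fix a path $y$. Let $W$ and $W'$ be zeros of $\cR(y,\cdot)$ with initial values $w_0>w_0'>0$. We claim that $W\ge W'$. Otherwise they meet for the first time at some $t_1<T$, at a positive level. On $[0,t_1]$ both graphs stay in a compact rectangle in $\cO$. For $\vs<1$ the function $\psi$ is nonincreasing and Lipschitz on $[0,\infty)$. So \eqref{eq:feedback} and semiconvexity give $\nu_t-\nu'_t\le C(W_t-W'_t)$ for almost all $t\le t_1$, with $C$ depending on the rectangle. Then $W_{t_1}-W'_{t_1}\ge(w_0-w_0')e^{-Ct_1}>0$, a contradiction.

If there are two zeros with initial value $w_0$, they differ at a rational time $t$, and their values at $t$ span a nonempty open interval. By the claim, for fixed $t$ these intervals are disjoint for different $w_0$. So for each $y$, uniqueness fails for only countably many $w_0$. Fubini's theorem completes the proof.

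(b) As in the proof of Lemma~\ref{lem:ell}(c), the functional $\cR(y,\cdot)$ is lower semicontinuous and has compact sublevel sets. So for $\eta>0$ the number
\[
\mathsf m(y)=\inf\{\cR(y,W):\ \|W-W^*(y)\|_\infty\ge\eta\}
\]
is positive for almost every $y$. For each $\sigma>0$,
\[
\P(\|W^k-W^*\|_\infty\ge\eta)\le\P(\mathsf m(Y)\le\sigma)+\sigma^{-1}\E\,\cR(Y,W^k).
\]
Let $k\to\infty$ and then $\sigma\to0$. The statement on $D^k$ follows because $\gamma_Y$ is piecewise constant.
\end{proof}

\section{The monitoring problem: proofs}\label{app:mon}

We fix $i$ and drop it from $F$, $G$ and $\Lambda$. Two observations will be used.

First, upper bounds on $F_{m,\beta}$ may be obtained from rules that use a constant control in each period until a stopping time of finite mean. To turn such a rule into a scheme, take a large $H$, set $x=0$ for the unused part of each period, and set $x=0$ forever once a period proves too short. This does not increase the trading cost. It changes the sum in \eqref{eq:F}, which is at most $m\beta$, with a probability that vanishes as $H\to\infty$.

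Second, $\log U^j_l=\log(1+U^j_{l-1})+\log Z^j_l$, and $-E^i\log Z^j_l$ is the expected integral of $I_{ij}(x)$ over period $l$. Summing over $l$ gives
\begin{equation}\label{eq:entropy}
E^i\!\int I_{ij}(x_u)\ud u=\sum_{l=1}^mE^i\log\big(1+1/U^j_l\big)-E^i\log\big(1+U^j_m\big).
\end{equation}
By Wald's identity this also holds for the rules just described.

\begin{proof}[Proof of Proposition~\ref{prop:Lambda}]
(a) Homogeneity and the inequality $G_n/n\le(1+n^{-2})\Lambda$ are immediate from \eqref{eq:Lambda}. The function $F_{m,\beta}$ is nondecreasing in $m$ and $\beta$. It is superadditive in $m$: condition on the first $m$ periods, and note that restarting $U$ at zero lowers all its later values. We next show that
\begin{equation}\label{eq:refine}
F_{d(m+1),\beta}(z/d^2)\ge F_{m,\beta}(z)\qquad\text{for all integers }d\ge1 .
\end{equation}
We have $U^j_l=\sum_{l'\le l}Z^j_{l'}\cdots Z^j_l$. For $o=0,\dots,d-1$ let $U^{(o)}_l$ be the part of this sum with $l'\equiv o+1\pmod d$. By concavity,
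\[
\min(d^{-2}z\cdot U_l,\beta)\ge\frac1d\sum_o\min(d^{-1}z\cdot U^{(o)}_l,\beta)\ge\frac1{d^2}\sum_o\min(z\cdot U^{(o)}_l,\beta).
\]
For each $o$, group the periods $o+1,\dots,o+md$ into $m$ long periods of $d$ periods each. If $l$ lies in the $k$-th long period, then $U^{(o)}_l$ is a conditional expectation of the Shiryaev--Roberts statistic $\overline U^{(o)}_k$ of the long periods. Jensen's inequality gives
\[
\sum_lE^i\min(d^{-2}z\cdot U_l,\beta)\ge\frac1d\sum_o\sum_{k=1}^mE^i\min\big(z\cdot\overline U^{(o)}_k,\beta\big).
\]
Add the trading cost and, for each $o$, condition on the first $o$ periods. This proves \eqref{eq:refine}.

Given $m,\beta,\sigma$, take $n\ge\max(\beta,1/\sigma)$ and $d=\lfloor n\sigma\rfloor$. Superadditivity and \eqref{eq:refine} give
\[
\frac{G_n(z)}n\ge\frac1n\Big\lfloor\frac{n^2}{d(m+1)}\Big\rfloor F_{m,\beta}\Big(\frac{d^2}{n^2}z\Big)\longrightarrow\frac{F_{m,\beta}(\sigma^2z)}{(m+1)\sigma}\qquad(n\to\infty).
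\]
Hence $G_n/n\to\Lambda$.

For finiteness, trade only in every $n$-th period, with $x=1$, until all likelihood ratios of that period are at most $\frac12$. This takes a finite expected time, because the expected square root of each ratio decays exponentially. Then $U^j_l\le2n$ for all $l$ and $j$, so $G_n(z)\le n(C+2\sum_jz_j)$.

(b) Fix $j$ and write $\kappa=\kappa_{ij}$. We use $cx^{1+\vs}\ge\kappa I_{ij}(x)$, the identity \eqref{eq:entropy}, and $E^i\log(1+U^j_m)\le\log(1+m)$. For $U>0$,
\[
\kappa\log\Big(1+\frac1U\Big)+\frac{z_jU}{n^2}\ge\frac\kappa{1+U}+\frac{z_j(1+U)}{n^2}-\frac{z_j}{n^2}\ge\frac{2\sqrt{\kappa z_j}}n-\frac{z_j}{n^2}.
\]
For large $n$ the right side is below $n$, so the bound remains true when $z_jU/n^2$ is replaced by its minimum with $n$. Thus $G_n(z)\ge2n\sqrt{\kappa z_j}-z_j-\kappa\log(1+n^2)$. Divide by $n$ and use (a).

(c) We may assume $z>0$. Let $x^*$ attain the minimum in \eqref{eq:kappa}, and put $U^*=n\sqrt{\kappa/(\chi z)}$. If $1+U_{l-1}\le U^*$, do not trade in period $l$. Otherwise use $x^*$ until $1+U_{l-1}$ times the running likelihood ratio is at most $U^*$. This takes a finite expected time. A tick multiplies the likelihood ratio by $(a+\gamma_jx^*)/(a+\gamma_ix^*)\ge\chi$. Hence $U_l=l$ for $l<\chi U^*$, and $U_l\in[\chi U^*,U^*]$ for all other $l$. By \eqref{eq:entropy},
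\[
G_n(z)\le\sum_{l=1}^{n^2}E^i\Big[\frac\kappa{U_l}+\frac{zU_l}{n^2}\Big].
\]
The terms with $l<\chi U^*$ sum to $O(\log n)$ as $n\to\infty$. The convex function $\kappa/U+zU/n^2$ takes the value $(\chi^{1/2}+\chi^{-1/2})\sqrt{\kappa z}/n$ at both ends of $[\chi U^*,U^*]$, so this value bounds each remaining term. Divide by $n$ and use (a).
\end{proof}

\end{document}
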